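# Tracking linear treatment effects under latent confounding: near-optimal regret for every exogenous design

Claude

*Autonomous unpublished manuscript*

**Abstract**
Existing guarantees for tracking heterogeneous treatment effects (HTE) rest on an unbiased estimate of the effect in every round. Latent confounding and lack of overlap remove this estimate. We study what can still be tracked when the effect is linear in a drifting $d$-dimensional parameter. We assume no selection on gains and an exogenous design: the covariates, treatment probabilities and bias tolerances are revealed online but do not react to outcomes. We introduce a modulus that determines the minimax dynamic regret of every such design up to a factor $O(d\log^3T)$, for every path length budget $P\ge1$. One online method, PATHOS, attains it without knowing the future design, the budget or the target population. It builds local tests on dyadic intervals and follows them by convex function chasing. As an application, we determine when the evolution of a policy can replace randomization. In a scalar model with a confounded random-walk policy that crosses $[0,1]$ in about $N$ rounds, the minimax regret is $\min\{T,\,T^{1/3}P^{2/3}+PN^{2/3}\}$ up to logarithms. If the same walk may react to outcomes, $N^{2/3}$ becomes $N^{3/4}$, so exogeneity cannot be dropped.

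**Keywords** Heterogeneous treatment effects · Latent confounders · Dynamic regret · Convex function chasing

## 1 Introduction

The effect of a vaccine or a recommendation differs between individuals and changes over time. Qin et al. (2024) formulated the task of following it as online HTE estimation. Their method ETHOS has dynamic regret $O(\sqrt{T(1+P_T)})$ over $T$ rounds, where $P_T$ is a path length. The true loss is never observed, but under ignorability and overlap, inverse propensity weighting supplies a surrogate with unbiased gradients. They list latent confounders, and measures of evolution other than $P_T$, among the directions left open.

Many observational streams admit no such surrogate. Vaccine uptake depends on unrecorded health, a rollout may exclude a subgroup for months, and only a few rounds may be randomized. Yet an evolving environment also creates information. If the treatment rate moves and the mean outcome moves with it, then either the treatment has an effect, or the baseline outcome has drifted in step with the policy. A limit on drift can exclude the second explanation. The difficulty of tracking thus depends on the whole sequence of populations and policies. We ask how well effects can be tracked on each particular sequence, and whether one method can achieve this without seeing the sequence in advance.

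Specifically, we consider effects that are linear in a drifting parameter in $\mathbb R^d$. Latent factors may affect both the treatment and the untreated outcome, but the mean gain from treatment is the same for treated and untreated units with equal covariates. Each round comes with a treatment probability in $[0,1]$ and with known, possibly infinite, bounds on confounding and on baseline misspecification. We call the sequence of these quantities and the covariates the *design*. It is arbitrary, except that it does not react to outcomes.

Our answer is a *tracking modulus* $\Phi(P)$. It is the largest loss that can be caused by excursions of the parameter that occupy disjoint time intervals, are each statistically undetectable, and have total path length at most $P$. No estimator can have worst-case regret below $\Phi(P)/2$, even in hindsight. The main work is to match this online. Our method converts each completed dyadic interval into a convex penalty, which measures how much drift would be needed to reconcile a candidate parameter with the data. It then chases these penalties with a competitive algorithm. We prove that its error decomposes into logarithmically many families of undetectable excursions.

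Under the assumptions above, we make three contributions.

1. We show that $\Phi(P)$ is the minimax regret of every design up to a factor $O(d\log^3T)$, and that one method attains it for all designs, all budgets $P\ge1$ and all target populations (Theorems 5 and 6). Any guarantee of this form must lose a factor of order $d^{2/3}$ (Proposition 9).
2. We evaluate $\Phi$ for a family of evolving policies under unrestricted confounding of the untreated outcome. The regret is the randomized-trial rate plus a term determined by the roughness of the policy (Theorem 10).
3. For random-walk policies in a scalar model, we determine the minimax regret both with and without feedback from outcomes. The rates differ polynomially (Theorem 12).

Section 2 reviews earlier work and Sect. 3 gives the model. Sections 4 and 5 contain the method and its analysis. Section 6 treats evolving policies, and Sect. 7 concludes.

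## 2 Related work

Dynamic regret goes back to Zinkevich (2003), and ETHOS builds on the ensemble of Zhang et al. (2018). For curved losses in fixed dimension, the optimal rate is $T^{1/3}P^{2/3}$ up to logarithms (Baby & Wang, 2019, 2021); see Li et al. (2026) for the dependence on dimension. These results need feedback on the loss being minimized and are optimal for the worst sequence. In our problem the data may be uninformative about that loss for long periods, and optimality holds for each design. Our theorem does not contain that of Qin et al. (2024), which is dimension-free and allows misspecified effects and reactive policies.

Donoho (1994) showed that a modulus of continuity determines the minimax risk for a linear functional over a convex set. Proposition 2 below is a Lagrangian form of his duality. Lower bounds from hardest hyperrectangles are classical (Donoho et al., 1990). Juditsky and Nemirovski (2018, 2020) obtain near-optimal offline recovery from arbitrary linear observations for ellipsoid-like classes. Multiscale tests have been combined with total variation by Davies and Kovac (2001), and by del Álamo and Munk (2020) for structured inverse problems. We are not aware of an earlier online result for path length classes and arbitrary designs.

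Convex body chasing was posed by Friedman and Linial (1993). We use the theorem of Sellke (2020); Argue et al. (2020) obtained a similar bound independently. Ho et al. (2021) and Yu et al. (2023) chase sets of consistent models to control unknown systems with bounded disturbances. The idea of chasing consistent models is theirs, and the time-varying setting of Yu et al. is the closest to ours. What is new here is a choice of requests for which a competitive ratio implies statistical optimality.

Using policy changes to identify effects is an instrumental variable argument (Robins, 1994). It is known that confounding can be reduced when treatment and confounders vary at different scales or frequencies (Paciorek, 2010; Schur & Peters, 2024), and that feedback weakens identification in panel data (Chamberlain, 2022). Section 6 gives minimax tracking rates for both phenomena.

## 3 Problem setup

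Let $\phi,\psi:\mathcal X\to\mathbb R^d$ be known feature maps. At round $t$ the conditional average treatment effect is $\tau_t(x)=\phi(x)^\top\theta_t$, and $\psi(x)^\top\theta_t$ is a working model for the mean untreated outcome. The parameter $\theta_t\in\Theta$ is unknown. Each round has two steps:

1. The learner outputs $\hat\theta_t\in\Theta$.
2. It observes covariates $x_t$, a probability $p_t\in[0,1]$, tolerances $\Lambda_t,\Gamma_t\in[0,\infty]$, a treatment $W_t\in\{0,1\}$ and an outcome $Y_t$.

We take $T\ge2$ to be a power of two; otherwise, append rounds with no information and no loss. Norms are Euclidean, and $\phi_t=\phi(x_t)$, $\psi_t=\psi(x_t)$. Given target populations $\mathcal Q_1,\dots,\mathcal Q_T$ on $\mathcal X$, define

$$\ell_t(v)=\tfrac12\,\mathbb E_{x\sim\mathcal Q_t}\big(\phi(x)^\top v\big)^2,\qquad \mathbf{Reg}_T=\sum_{t=1}^T\ell_t(\hat\theta_t-\theta_t).$$

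This is the dynamic regret of Qin et al. against the true parameters, so it bounds the regret against any comparator. The path length of a sequence is $P_T(\theta)=\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|$, with $\theta_0=0$.

Write $\mathbb E_t$ for expectation given the history before round $t$. This history determines $\theta_t$, so the parameter may react to past data.

**Assumption 1** *(Boundedness)* The set $\Theta$ is compact, convex, symmetric about $0$ and contained in the ball of radius $D\ge1$. For all $x\in\mathcal X$ and $\theta\in\Theta$, we have $|\phi(x)^\top\theta|\le1$ and $|\psi(x)^\top\theta|\le1$.

**Assumption 2** *(Exogenous design)* The design $(x_t,p_t,\Lambda_t,\Gamma_t)_{t\le T}$ is fixed in advance, and $\mathbb E_tW_t=p_t$.

**Assumption 3** *(Consistency and moments)* The potential outcomes are integrable, $Y_t=Y_t(W_t)$, and $\mathbb E_t[Y_t^2\mid W_t]\le B^2$ for a known $B\ge4$.

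**Assumption 4** *(No selection on gains)* $\mathbb E_t[Y_t(1)-Y_t(0)\mid W_t]=\phi_t^\top\theta_t$.

**Assumption 5** *(Tolerances)* With the convention $0\cdot\infty=0$,

$$|\mathbb E_tY_t(0)-\psi_t^\top\theta_t|\le\Lambda_t,\qquad |\mathrm{Cov}_t(W_t,Y_t(0))|\le\Gamma_t\,p_t(1-p_t).$$

The probability $p_t$ is the treatment rate averaged over latent factors, and it may equal 0 or 1. The tolerance $\Gamma_t$ bounds the difference in mean untreated outcome between treated and control units. Ignorability with an arbitrary baseline is covered by $\Gamma_t=0$ and $\Lambda_t=\infty$. Unrestricted confounding with a drifting linear baseline is the case $\Gamma_t=\infty$ and $\Lambda_t=0$. Different kinds of rounds may be mixed in any order. Random designs are covered when the assumptions hold conditionally on the whole design.

## 4 Proposed method

We call the method PATHOS, for PATH chasing with Optimal local teSts. Its starting point is a description of what one round reveals. Put $\omega_t=\sqrt{p_t(1-p_t)}$ and

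$$y_t=\begin{pmatrix}Y_t\\ (W_t-p_t)Y_t/\omega_t\end{pmatrix},\qquad A_t=\begin{pmatrix}(\psi_t+p_t\phi_t)^\top\\ \omega_t\phi_t^\top\end{pmatrix},$$

where the second entry of $y_t$ is 0 if $\omega_t=0$. Let $C_t=\{b\in\mathbb R^2:|b_1|\le\Lambda_t,\ |b_2|\le\omega_t\Gamma_t\}$.

**Proposition 1** *We have $\mathbb E_ty_t\in A_t\theta_t+C_t$ and $\mathbb E_t\|y_t\|^2\le2B^2$. Moreover, $\|A_t\theta\|\le2$ for $\theta\in\Theta$.*

*Proof* Write $Y_t=Y_t(0)+W_t(Y_t(1)-Y_t(0))$. By Assumption 4,

$$\mathbb E_tY_t=\mathbb E_tY_t(0)+p_t\phi_t^\top\theta_t,\qquad \mathbb E_t[(W_t-p_t)Y_t]=\mathrm{Cov}_t(W_t,Y_t(0))+\omega_t^2\phi_t^\top\theta_t.$$

Assumption 5 gives the first claim, and Assumption 3 gives the second. Finally, $\|A_t\theta\|^2\le(1+p_t)^2+\omega_t^2\le4$. □

The information that round $t$ carries about a vector $v$ is the convex, even function

$$\iota_t(v)=\mathrm{dist}(A_tv,C_t)^2=\big(|(\psi_t+p_t\phi_t)^\top v|-\Lambda_t\big)_+^2+\omega_t^2\big(|\phi_t^\top v|-\Gamma_t\big)_+^2.$$

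For an interval $I$ of rounds, let $\bar I$ be its last round, and let $V_I(w)=\sum_{t:\,t-1,t\in I}\|w_t-w_{t-1}\|$.

**Definition 1** *(Hidden paths and hiding cost)* A path $w\in\Theta^I$ is *hidden* on $I$ if $\sum_{t\in I}\iota_t(w_t)\le1$. Let $\mathcal W_I$ be the set of these paths. The *hiding cost* of $u\in\mathbb R^d$ and its dual are

$$c_I(u)=\min_{w\in\mathcal W_I}\big\{\|u-w_{\bar I}\|+V_I(w)\big\},\qquad r_I(g)=\max_{w\in\mathcal W_I}\big\{g^\top w_{\bar I}-V_I(w)\big\}.$$

Thus $c_I(u)$ is the least movement needed to end at $u$ while staying undetected during $I$. The set $\mathcal W_I$ is compact, convex and symmetric. The function $r_I$ is convex and even, with $0\le r_I(g)\le D\|g\|$. The minimax theorem gives

$$c_I(u)=\max_{\|g\|\le1}\big\{g^\top u-r_I(g)\big\}.\tag{1}$$

The next proposition provides a linear estimator of $g^\top\theta_{\bar I}$ whose accuracy is governed by $r_I(g)$ and the local drift.

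**Proposition 2** *For every $I$ and $g$ there are vectors $h_t\in\mathbb R^2$, depending only on $g$ and the design in $I$, such that $\sum_{t\in I}\|h_t\|^2\le r_I(g)^2$ and*

$$\Big|g^\top w_{\bar I}-\sum_{t\in I}h_t^\top(A_tw_t+b_t)\Big|\le V_I(w)+r_I(g)\qquad\text{for all }w\in\Theta^I,\ b_t\in C_t.$$

*Proof* Let $r=r_I(g)$, $G(w)=g^\top w_{\bar I}-V_I(w)$ and $z=(A_tw_t+b_t)_{t\in I}$. The path $w/\max\{1,\|z\|\}$ is hidden, and $G$ is positively homogeneous. Hence $G(w)\le r+r\|z\|$, that is,

$$\sup_{w,b}\ \min_{\|h\|\le r}\ \big\{G(w)-h^\top z\big\}\le r.$$

The objective is continuous, concave in $(w,b)$ and affine in $h$, and $h$ ranges over a compact convex set. By Sion's minimax theorem, a single $h$ works for all $(w,b)$. Replacing $(w,b)$ by $(-w,-b)$ gives the absolute value. □

We use the $2T-1$ dyadic intervals of $[T]$, which form $M=1+\log_2T$ levels. Given $\delta\in(0,1)$, set

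$$\mathcal R=\{2^j/T:0\le j\le\lceil\log_2(DT)\rceil\},\qquad \zeta=\log\frac{4T|\mathcal R|5^d}{\delta},\qquad \gamma=1+3B\sqrt\zeta.$$

For $\rho\in\mathcal R$, the set $\mathcal G_{I,\rho}=\{g:\|g\|\le1,\ r_I(g)\le\rho\}$ is a symmetric convex body. By the volume argument, it contains a $1/2$-net $\mathcal N_{I,\rho}$ in its own norm with at most $5^d$ points. Consequently,

$$\max_{g\in\mathcal G_{I,\rho}}g^\top e\le2\max_{g\in\mathcal N_{I,\rho}}|g^\top e|\qquad\text{for all }e\in\mathbb R^d.\tag{2}$$

Since $y_t$ can be very large when overlap is poor, we truncate in the manner of Catoni (2012). Let $\mathrm{clip}$ denote projection onto $[-1,1]$.

**Algorithm 1** Local tests on a completed dyadic interval $I$

1. For each $\rho\in\mathcal R$ and $g\in\mathcal N_{I,\rho}$, take $h$ from Proposition 2, set $\eta=\sqrt\zeta/(B\rho)$, and compute $Z_{I,\rho,g}=\eta^{-1}\sum_{t\in I}\mathrm{clip}(\eta h_t^\top y_t)$.
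2. Return the penalty $F_I(u)=\max_{\rho,g}\big(|g^\top u-Z_{I,\rho,g}|-\gamma\rho\big)_+$.

Each $F_I$ is nonnegative, convex and 1-Lipschitz. It is small at the true parameter, and it controls the unobservable hiding cost of any error.

**Proposition 3** *With probability at least $1-\delta$, for all dyadic $I$ and all $u\in\mathbb R^d$,*

$$F_I(\theta_{\bar I})\le V_I(\theta),\qquad c_I\Big(\frac{u-\theta_{\bar I}}{8\gamma}\Big)\le\frac{F_I(u)+V_I(\theta)}{4\gamma}+\frac1{2T}.$$

*Proof* Fix one test. By Assumption 2, its weights $h_t$ are deterministic. The inequality $e^{\mathrm{clip}(z)}\le1+z+z^2$ holds for all real $z$, so

$$\mathbb E_t\exp\big(\mathrm{clip}(\eta h_t^\top y_t)\big)\le\exp\big(\eta h_t^\top\mathbb E_ty_t+2\eta^2B^2\|h_t\|^2\big).$$

Apply Markov's inequality to the resulting supermartingale, and then to the one for $-h$. Except with probability $2e^{-\zeta}$,

$$\Big|Z_{I,\rho,g}-\sum_{t\in I}h_t^\top\mathbb E_ty_t\Big|\le2\eta B^2\rho^2+\zeta/\eta=3B\rho\sqrt\zeta.$$

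A union bound and Propositions 1 and 2 show that, with probability at least $1-\delta$, all tests satisfy

$$|Z_{I,\rho,g}-g^\top\theta_{\bar I}|\le V_I(\theta)+\gamma\rho.$$

This proves the first claim. It also gives $|g^\top(u-\theta_{\bar I})|\le F_I(u)+V_I(\theta)+2\gamma\rho$ for every $g\in\mathcal N_{I,\rho}$.

Now take any $g$ with $\|g\|\le1$, and let $\rho$ be the smallest element of $\mathcal R$ with $\rho\ge r_I(g)$. Then $\rho\le2r_I(g)+1/T$. By (2),

$$\frac{g^\top(u-\theta_{\bar I})}{8\gamma}-r_I(g)\le\frac{F_I(u)+V_I(\theta)}{4\gamma}+\frac\rho2-r_I(g)\le\frac{F_I(u)+V_I(\theta)}{4\gamma}+\frac1{2T}.$$

The second claim follows from (1). □

It remains to keep the penalties small without moving much. We use the following published result.

**Chasing theorem** (Sellke, 2020, Theorem 1.1) *There is a deterministic online algorithm that starts at $u_0=0$, receives convex functions $f_t:\mathbb R^d\to[0,\infty)$, and chooses $u_t$ after seeing $f_t$, with the following guarantee. For some $1\le K=O(\sqrt{d\log T})$ and every sequence $(u_t')$ with $u_0'=0$,*

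$$\sum_{t=1}^T\big(\|u_t-u_{t-1}\|+f_t(u_t)\big)\le K\sum_{t=1}^T\big(\|u_t'-u_{t-1}'\|+f_t(u_t')\big).$$

**Algorithm 2** PATHOS

Input: $T$, $\Theta$, $B$, $\delta$. Set $u_0=0$. For $t=1,\dots,T$:

1. Output $\hat\theta_t=\Pi_\Theta(u_{t-1})$, the Euclidean projection onto $\Theta$, and observe round $t$.
2. Run Algorithm 1 on every dyadic interval ending at $t$, and set $\hat f_t=M^{-1}\sum_{I:\bar I=t}F_I$.
3. Send $\hat f_t+\mathrm{dist}(\cdot,\Theta)$ to the chasing algorithm and receive $u_t$.

The method uses no future design, path length or target population. Its number of tests is exponential in $d$, and we make no claim of computational efficiency.

## 5 Theoretical guarantees

Assumptions 1–5 are in force throughout this section. We first define the quantity that measures the difficulty of a design.

**Definition 2** *(Tracking modulus)* An *excursion* is a hidden path $w$ on an interval $I$, extended by zero to all other integer times. Its length is $\mathrm{len}(w)=\sum_{t\in\mathbb Z}\|w_t-w_{t-1}\|$. The tracking modulus is

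$$\Phi(P)=\sup\Big\{\sum_j\sum_{t\in I_j}\ell_t(w^j_t)\ :\ w^j\text{ are excursions on disjoint intervals }I_j,\ \ \sum_j\mathrm{len}(w^j)\le P\Big\}.$$

The modulus depends on the design and the target populations. It is nondecreasing. Since a hidden path remains hidden when scaled down,

$$\Phi(\lambda P)\le\lambda^2\Phi(P)\qquad\text{for }\lambda\ge1.\tag{3}$$

The key step is deterministic: a sequence with small movement and small hiding costs has loss controlled by $\Phi$.

**Lemma 4** *Let $v_1,\dots,v_T\in\Theta$ satisfy $\iota_t(v_t)\le1$ for all $t$. For every $P>0$,*

$$\Big(\sum_{t=1}^T\ell_t(v_t)\Big)^{1/2}\le2\sqrt{\Phi(P)}\,\Big(M+\frac{5\sum_Ic_I(v_{\bar I})+2MP_T(v)}{P}\Big),$$

*where $I$ ranges over the dyadic intervals.*

*Proof* Write $c_I=c_I(v_{\bar I})$, and let $w^I\in\mathcal W_I$ attain this minimum. For a singleton $I=\{t\}$ we have $w^I_t=v_t$, since this path is hidden. In general, $\|w^I_t-v_{\bar I}\|\le c_I$ for all $t\in I$.

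If $I$ has parent $I'$, define $z^I=(w^I-w^{I'})/2$ on $I$. For the root, define $z^{[T]}=w^{[T]}/2$. The restriction of $w^{I'}$ to $I$ is hidden, and $\mathcal W_I$ is convex and symmetric. Hence each $z^I$ is an excursion on $I$. Telescoping gives

$$v_t=2\sum_{I\ni t}z^I_t.\tag{4}$$

Suppose $I$ is not the root. Since $\|v_{\bar I}-v_{\bar{I'}}\|\le V_{I'}(v)$, we have

$$\max_{t\in I}\|z_t^I\|\le\tfrac12\big(c_I+c_{I'}+V_{I'}(v)\big),\qquad V_I(z^I)\le\tfrac12(c_I+c_{I'}).$$

Therefore $\mathrm{len}(z^I)\le\frac32(c_I+c_{I'})+V_{I'}(v)$. Likewise, $\mathrm{len}(z^{[T]})\le\frac32c_{[T]}+\|v_T\|$. Let $Q_m$ be the total length of the excursions at level $m$. Every interval has at most two children, so

$$\sum_mQ_m\le\tfrac92\sum_Ic_I+2MP_T(v).$$

The excursions at level $m$ have disjoint intervals. By (3), their total loss is at most $\Phi(Q_m)\le(1+Q_m/P)^2\Phi(P)$. Finally, $v\mapsto(\sum_t\ell_t(v_t))^{1/2}$ is a seminorm. Applying its triangle inequality across the $M$ levels in (4) proves the lemma. □

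**Theorem 5** *There is an absolute constant $C$ such that, for every design, with probability at least $1-\delta$, Algorithm 2 satisfies*

$$\mathbf{Reg}_T\le CB^2d\log^3(DT/\delta)\;\Phi\big(\max\{1,P_T(\theta)\}\big)$$

*simultaneously for all sequences of target populations.*

*Proof* Work on the event of Proposition 3, which does not involve the targets, and put $P=\max\{1,P_T(\theta)\}$. The intervals at each level are disjoint, so $\sum_IV_I(\theta)\le MP$. Hence $\sum_t\hat f_t(\theta_t)\le P$. The chasing theorem with $u_t'=\theta_t$ gives

$$\sum_t\big(\|u_t-u_{t-1}\|+\hat f_t(u_t)+\mathrm{dist}(u_t,\Theta)\big)\le2KP.$$

The function $\hat f_t$ and the projection $\Pi_\Theta$ are 1-Lipschitz. Thus $\hat f_t(\hat\theta_t)$ is at most the $t$-th summand above, and

$$\sum_IF_I(\hat\theta_{\bar I})\le2KMP,\qquad P_T(\hat\theta)\le2KP.$$

Let $v_t=(\hat\theta_t-\theta_t)/(8\gamma)$. Then $v_t\in\Theta/4$, so $\iota_t(v_t)\le\|A_tv_t\|^2\le1$. By Proposition 3,

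$$\sum_Ic_I(v_{\bar I})\le\frac{3KMP}{4\gamma}+1,\qquad P_T(v)\le\frac{3KP}{8\gamma}.$$

Lemma 4 now yields

$$\sqrt{\mathbf{Reg}_T}\le16\gamma\sqrt{\Phi(P)}\Big(M+5+\frac{9KM}{2\gamma}\Big)\le96M(\gamma+K)\sqrt{\Phi(P)}.$$

Substitute $M=O(\log T)$, $K^2=O(d\log T)$ and $\gamma^2=O(B^2(d+\log(DT/\delta)))$. □

**Remark 1** The causal model enters this proof only through Proposition 1 and the fact that $A_t$ and $C_t$ are fixed in advance. Theorem 5 therefore holds for filtering a state of bounded path length from any such sequence of linear measurements, with biases in closed symmetric convex sets, under any positive semidefinite quadratic losses.

The lower bound holds for each design separately.

**Theorem 6** *Fix a design, target populations and $P>0$. For every estimator, even one that knows these and sees all $T$ rounds before answering, the supremum of $\mathbb E\,\mathbf{Reg}_T$ over environments with $P_T(\theta)\le P$ and $|Y_t|\le4$ is at least $\Phi(P)/2$.*

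*Proof* We first associate an environment with any deterministic sequence $(\theta_t)$ in $\Theta$. Let $\mathrm{soft}(a,\lambda)=\mathrm{sgn}(a)(|a|-\lambda)_+$, and put

$$s_t=\mathrm{soft}\big((\psi_t+p_t\phi_t)^\top\theta_t,\Lambda_t\big),\qquad s_t'=\mathrm{soft}\big(\phi_t^\top\theta_t,\Gamma_t\big).$$

Independently across rounds, draw $W_t\sim\mathrm{Bernoulli}(p_t)$. Then draw $Y_t\in\{-4,4\}$ with conditional mean $m_t=s_t+(W_t-p_t)s_t'$, which lies in $[-3,3]$. Set $Y_t(a)=Y_t+(a-W_t)\phi_t^\top\theta_t$ for $a\in\{0,1\}$. Then

$$\mathbb EY_t(0)=s_t-p_t\phi_t^\top\theta_t,\qquad \mathrm{Cov}(W_t,Y_t(0))=\omega_t^2(s_t'-\phi_t^\top\theta_t),$$

so all the assumptions hold. Also $\mathbb Em_t^2=\iota_t(\theta_t)$. Negating $\theta_t$ negates $m_t$, and the Kullback–Leibler divergence between the two laws of round $t$ is

$$\mathbb E\Big[\frac{m_t}4\log\frac{4+m_t}{4-m_t}\Big]\le\mathbb E\frac{2m_t^2}{16-m_t^2}\le\frac27\,\iota_t(\theta_t).$$

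Take any family $(w^j)$ from Definition 2, and let $\theta=\sum_j\epsilon_jw^j$ with independent uniform signs. Then $\theta_t\in\Theta$ and $P_T(\theta)\le P$. Flipping one sign changes the law of the whole sample by at most $2/7$ in divergence. By Pinsker's inequality, it changes the law by at most $1/2$ in total variation.

For all $u$ and $w$ we have $\ell_t(u-w)+\ell_t(u+w)\ge2\ell_t(w)$. Fix the other signs and integrate this inequality against the minimum of the two laws, which has mass at least $1/2$. The average expected loss on $I_j$ is then at least $\frac12\sum_{t\in I_j}\ell_t(w_t^j)$. Sum over $j$ and take the supremum over families. □

**Corollary 7** *For every design, all target populations and every $P\ge1$, the minimax expected regret over environments with $P_T(\theta)\le P$ lies between $\Phi(P)/2$ and $O(B^2d\log^3(DT))\,\Phi(P)$. This holds both for online learners and for estimators with full hindsight.*

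*Proof* Use Theorem 6, and Theorem 5 with $\delta=1/(D^2T)$. Each vector $(\hat\theta_t-\theta_t)/(4D)$ is a one-round excursion of length at most 1. Hence $\mathbf{Reg}_T\le16D^2T\,\Phi(1)$ always, and the failure event contributes at most $16\Phi(1)$. □

The next lemma is our tool for evaluating the modulus. A *window* is any interval of rounds in $[T]$.

**Lemma 8** *Let $|\cdot|$ be a seminorm with $|v|\le\|v\|$, and let $L\le T$. Suppose that every window $J$ of length $L$ and every sequence $w$ satisfy*

$$\max_{s\in J}|w_s|\le a\Big(\sum_{t\in J}\iota_t(w_t)\Big)^{1/2}+b\,V_J(w).$$

*For any family in Definition 2 and any $r>0$, the number $n_r$ of rounds with $|w_t^j|\ge r$ for some $j$ satisfies $r^2n_r\le8PL(a^2/r+br)$.*

*Proof* Cover $[T]$ by windows of length $L$ so that each round lies in at most two. Consider an excursion $w$ that reaches level $r$; it has $\mathrm{len}(w)\ge r$. A window in which it reaches that level has information at least $r^2/(4a^2)$ or variation at least $r/(2b)$. There are at most $8a^2/r^2\le8a^2\,\mathrm{len}(w)/r^3$ windows of the first kind, and at most $4b\,\mathrm{len}(w)/r$ of the second. Multiply by $L$ and sum over the excursions. □

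As a first use, we show that Theorem 5 needs a factor polynomial in $d$.

**Proposition 9** *Let $d\ge2$ be a power of two and $T=d^2$. There are a model and a design, with $D=1$ and $B=4$, on which every learner that is not told the target has $\mathbb E\,\mathbf{Reg}_T\ge\Omega(d^{2/3})\,\Phi(1)$ for some target and some environment with $P_T(\theta)=1$.*

*Proof* Let $\mathcal X$ and $\Theta$ be the unit ball, with $\phi(x)=x$, $\psi=0$, $p_t=1$ and $\Lambda_t=0$. Let $x_t$ cycle through the standard basis. The covariates in a window of length $d$ form an orthonormal basis. Writing $w_s-w_t$ as a sum of increments shows that Lemma 8 applies to the Euclidean norm with $L=d$ and $a=b=1$. For $P=1$ and $r\le1$, it gives $r^2n_r\le\min\{16d/r,\,d^2r^2\}$. Summing over dyadic $r$ gives $\Phi(1)=O(d^{4/3})$ for every target.

Now let $\theta_t\equiv\theta$ be uniform on $\{\pm d^{-1/2}\}^d$, with outcomes as in Theorem 6. Flipping one coordinate has divergence at most $2/7$. The argument of that theorem gives $\mathbb E\|\hat\theta_t-\theta\|^2\ge1/2$. Since $\|\hat\theta_t\|\le1=\|\theta\|$, we have $\theta^\top(\theta-\hat\theta_t)\ge\frac12\|\hat\theta_t-\theta\|^2$. Take each $\mathcal Q_t$ to be the point mass at $\theta$. By Jensen's inequality, the average expected regret is at least $T/32=d^2/32$. □

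## 6 Evolving policies under latent confounding

We now let $\Gamma_t=\infty$ and $\Lambda_t=0$, so that comparing treated and control units within a round says nothing about the effect. Let $\theta=(\alpha,\beta)$ range over the product of two unit balls in $\mathbb R^k$, and let $\|x\|\le1$. The baseline is $x^\top\alpha$ and the effect is $x^\top\beta$. Then

$$\iota_t(\alpha,\beta)=\big(x_t^\top(\alpha+p_t\beta)\big)^2.$$

We assume $\ell_t(\alpha,\beta)\ge c_1\|\beta\|^2$ for some $c_1>0$, and treat $k$, $B$ and $c_1$ as constants. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log T$.

For a unit vector $e$, the path $(-p_te,e)$ carries no information and has length at most $3+\sum_{t\ge2}|p_t-p_{t-1}|$. By (3) and Theorem 6, for $P\ge1$ the regret is linear whenever the total movement of the policy is $O(P)$. When the policy moves more, the answer depends on how it moves.

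**Definition 3** *(Rough design)* Let $H\in[1/3,1]$, let $2\le N\le T$ be an integer, and put $\sigma(L)=(L/N)^H$. The design is *$(H,N)$-rough* with constants $c_0,C_0>0$ if:

- (R1) $|p_t-p_s|\le C_0\,\sigma(|t-s|)$ for all $s,t$.
- (R2) $\sum_{t\in J}\iota_t(\alpha,\beta)\ge c_0L\,\sigma(L)^2\|\beta\|^2$ for all $(\alpha,\beta)\in\mathbb R^{2k}$ and every window $J$ of length $L\in[N^{H/(1+H)},N]$.

Here $N$ is the time that the policy needs to move by a constant amount. For example, when $x_t\equiv1$, a policy that sweeps back and forth across $[0,1]$ in steps of $1/N$ is $(1,N)$-rough.

**Theorem 10** *For an $(H,N)$-rough design and $1\le P\le T$, both $\Phi(P)$ and the minimax expected regret are*

$$\tilde\Theta\Big(\min\big\{T,\ T^{1/3}P^{2/3}+PN^{2H/(1+H)}\big\}\Big).$$

*The hidden factors depend polynomially on $C_0$ and $1/c_0$. PATHOS attains this rate without knowing $H$, $N$ or $P$.*

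*Proof* By Corollary 7 it suffices to evaluate $\Phi$. Put $L_*=N^{H/(1+H)}$, so that $\sigma(L_*)=1/L_*$.

*Upper bound.* Fix $r\in(0,1]$, and let $L=\min\{N,\lceil L_*r^{-2/(1+H)}\rceil\}$ and $\sigma=\sigma(L)$. For a sequence $w_t=(\alpha_t,\beta_t)$, a window $J$ of length $L$ and $s\in J$, (R2) and the triangle inequality give

$$\sqrt{c_0L}\,\sigma\|\beta_s\|\le\Big(\sum_{t\in J}\iota_t(w_s)\Big)^{1/2}\le\Big(\sum_{t\in J}\iota_t(w_t)\Big)^{1/2}+\sqrt{2L}\,V_J(w).$$

Lemma 8 with the seminorm $\|\beta\|$ yields

$$r^2n_r\lesssim P\Big(\frac1{\sigma^2r}+\frac{Lr}\sigma\Big).$$

If $L<N$, both terms in parentheses are of order $L_*^2r^{(3H-1)/(1+H)}\le L_*^2$. If $L=N$, then $\sigma=1$ and $N\le4/r^2$, so their sum is at most $5/r$. Since also $n_r\le T$,

$$r^2n_r\lesssim PL_*^2+\min\{P/r,\,Tr^2\}.$$

The loss of the family is at most $2\sum_rr^2n_r$, summed over dyadic $r\le1$. The terms with $r<1/T$ contribute $O(1)$. Thus $\Phi(P)\lesssim PL_*^2\log T+T^{1/3}P^{2/3}$. The bound $\Phi(P)\le T$ is immediate.

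*Lower bound.* Let $r=(P/T)^{1/3}$. The constant path $(0,re)$ on $\lfloor r^{-2}\rfloor$ rounds is hidden and has length $2r$. Disjoint copies cover at least $T/2$ rounds with total length at most $4P$. By (3), $\Phi(P)\gtrsim Tr^2=T^{1/3}P^{2/3}$.

Next, split an interval of $\lfloor L_*^2\rfloor$ rounds into blocks of length $\lceil L_*\rceil$, the last possibly shorter. Let $s(t)$ be the first round of the block containing $t$, and put $w_t=(-p_{s(t)}e,e)$. By (R1), its information is at most $L_*^2C_0^2\sigma(L_*)^2=C_0^2$. Its length is at most $3+L_*C_0\sigma(2L_*)\le3+2C_0$. Dividing $w$ by $3+2C_0$ gives an excursion of length at most 1 and loss of order $L_*^2$. Taking as many disjoint excursions of this kind as the budget and the horizon allow gives $\Phi(P)\gtrsim\min\{T,PL_*^2\}$. □

**Remark 2** The constant paths in this proof are hidden for every choice of $p_t$ and $\Gamma_t$. Hence $T^{1/3}P^{2/3}$ is unavoidable even in a randomized trial. When $N^{2H/(1+H)}\le(T/P)^{1/3}$, a confounded rough design matches that rate up to logarithms.

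We finish with random-walk policies. Let $k=1$ and $x_t\equiv1$, with every target equal to the point mass at 1. Let $S_t$ be the simple random walk on $\{0,\dots,n\}$, reflected at both ends, with $S_1=0$. Put $p_t=S_t/n$ and $N=n^2$, where $4\le N\le T$.

**Lemma 11** *With probability at least $1-1/T$, this design is $(1/2,N)$-rough with $C_0=O(\sqrt{\log T})$ and $1/c_0=O(\log^2T)$.*

*Proof* The walk is a 1-Lipschitz folding of the simple walk on $\mathbb Z$. Hoeffding's inequality and a union bound give (R1), except with probability $T^{-3}$.

Each state has preimages in at most two residue classes modulo $2n$. By unimodality of the binomial law, after $j\le N$ steps from any start, each state has probability $O(j^{-1/2}+1/n)=O(j^{-1/2})$. So there are absolute constants $c,j_0$ such that $\mathbb P(|S_{t+j}-S_t|\le c\sqrt j\mid S_1,\dots,S_t)\le1/4$ for $j_0\le j\le N$.

Given a window $J$ of length $2\le L\le N$, put $m=\lceil5\log_2T\rceil$ and $j=\lfloor L/(2m)\rfloor$. Suppose $j\ge j_0$. Take $m$ disjoint blocks of length $2j$ in $J$, and pair the rounds of each block at distance $j$. By Markov's inequality, given the past, a block has probability at least $1/2$ that at least half its pairs differ by more than $c\sqrt j$. Except with probability $T^{-5}$, some block has this property. Then

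$$\min_a\sum_{t\in J}(p_t-a)^2\ge\frac{c^2j^2}{4N}\gtrsim\frac{L^2}{N\log^2T}.$$

If $j<j_0$, then $L=O(\log T)$, and the final bound follows from $|p_{t+1}-p_t|=1/n$. A union bound over windows proves (R2). □

Call an environment *exogenous* if the assumptions hold conditionally on the whole walk. Call it *reactive* if Assumption 2 is weakened to require only that $p_t$ is determined by the history before round $t$ and that $\mathbb E_tW_t=p_t$. In both cases $(p_t)$ has exactly the law above.

**Theorem 12** *Let $N=q^4\le T$ for an integer $q\ge2$, and let $1\le P\le T$. Over environments with $P_T(\theta)\le P$ and $|Y_t|\le4$, the minimax expected regret is*

$$\tilde\Theta\big(\min\{T,\ T^{1/3}P^{2/3}+PN^{2/3}\}\big)\quad\text{in the exogenous case,}$$

$$\tilde\Theta\big(\min\{T,\ T^{1/3}P^{2/3}+PN^{3/4}\}\big)\quad\text{in the reactive case.}$$

*Proof* The exogenous case follows from Theorem 10 and Lemma 11 by conditioning on the walk. Exogenous environments are also reactive, so the term $T^{1/3}P^{2/3}$ is a lower bound in both cases.

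*Reactive lower bound.* Here $n=q^2$. Call the multiples of $q$ *grid points*. Let $R_t$ be the first grid point visited at or after time $t$, and let $J_t=S_t\bmod q$. A *crossing* is completed when the walk reaches a grid point different from the previous one. Let $\varsigma$ be the time at which crossing number $\lfloor Pq\rfloor$ is completed. For $t<\varsigma$, define

$$Y_t=p_t+\frac{J_t(q-J_t)}n\,(S_{t+1}-S_t).$$

Then $|Y_t|\le5/4$. Away from grid points, the policy steps up exactly when the outcome exceeds $p_t$. Draw $W_t\sim\mathrm{Bernoulli}(p_t)$ using independent randomness. We give two explanations of these data.

In the first, $\theta_t=(0,1)$, and the history before round $t$ consists of $S_1,\dots,S_t$ and the earlier treatments. The next step has mean zero whenever $J_t\ne0$. Hence $\mathbb E_tY_t=p_t$.

In the second, $\theta_t=(R_{\min\{t,\varsigma\}}/n,\,0)$, and the history also contains $R_1,\dots,R_t$. These are all determined by $R_t$ and $S_1,\dots,S_t$. Suppose $J_t\ne0$. By the gambler's ruin formula and Bayes' rule, the next step has conditional mean $1/J_t$ if $R_t>S_t$, and $-1/(q-J_t)$ if $R_t<S_t$. Either way, $\mathbb E_tY_t=R_t/n$. The same identity is immediate when $J_t=0$.

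In each environment, set $Y_t=\alpha_t+p_t\beta_t$ for $t\ge\varsigma$, and set $Y_t(a)=Y_t+(a-W_t)\beta_t$ for all $t$. Then $\mathbb E_tY_t(0)=\alpha_t$, so both are reactive environments. Their path lengths are 1 and at most $\lfloor Pq\rfloor q/n\le P$.

The data agree before time $\varsigma$, while the effects are 1 and 0. Hence the two losses sum to at least $1/4$ in every round $t\le\varsigma$. The crossing durations are independent copies of the exit time of a simple walk from $(-q,q)$. This time has mean $q^2$ and second moment at most $2q^4$. The Paley–Zygmund inequality gives $\mathbb P(\varsigma\ge Pq^3/4)\ge1/8$. Since $q^3=N^{3/4}$, one of the environments has expected regret at least $\min\{T,PN^{3/4}\}/256$.

*Reactive upper bound.* We intersect confidence sets, following Goldenshluger and Nemirovski (1997). Let $a_i=(1,p_i)^\top$. For each power of two $L<t$, define

$$\Sigma=I_2+\sum_{i=t-L}^{t-1}a_ia_i^\top,\qquad \tilde\theta=\Sigma^{-1}\sum_{i=t-L}^{t-1}a_iY_i,$$

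$$\mathcal E_{t,L}=\big\{\theta\in\Theta:\|\theta-\tilde\theta\|_\Sigma\le12\sqrt{\log T}+3\big\}.$$

Output a point of $\bigcap_{L'\le L}\mathcal E_{t,L'}$ for the largest $L$ that makes this set nonempty. If there is no such $L$, output 0.

The vectors $a_i$ are predictable, and $\xi_i=Y_i-a_i^\top\theta_i$ is conditionally centered and 4-sub-Gaussian. For such sequences, Theorem 1 of Abbasi-Yadkori et al. (2011) states that

$$\Big\|\sum_ia_i\xi_i\Big\|_{\Sigma^{-1}}^2\le32\log\big(\sqrt{\det\Sigma}/\delta'\big)$$

with probability at least $1-\delta'$. Take $\delta'=T^{-3}$ and note that $\sqrt{\det\Sigma}\le T$. With probability at least $1-1/T$, this norm is at most $12\sqrt{\log T}$ on every window. Work on this event and that of Lemma 11; their complements contribute $O(1)$ to the expected regret.

Call $(t,L)$ *calm* if $L<t$ and $V_{[t-L,t]}(\theta)\le L^{-1/2}$. For a calm pair, the drift and the regularization each add at most $\sqrt2$ to $\|\tilde\theta-\theta_t\|_\Sigma$, so $\theta_t\in\mathcal E_{t,L}$. All shorter windows are calm as well, which gives $\hat\theta_t\in\mathcal E_{t,L}$. If $L\ge\sqrt N$, then (R2) bounds the loss at round $t$ by $\tilde O(N/L^2+1/L)$. When $L>N$, we apply (R2) to disjoint subwindows of length $N$.

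For each $L$, at most $L+PL^{3/2}$ rounds are not calm. Group the rounds by their largest calm length. Those with no calm length of at least $\sqrt N$ contribute $O(PN^{3/4})$. The others contribute

$$\sum_{\text{dyadic }L\ge\sqrt N}\tilde O\Big(\min\{T,PL^{3/2}\}\Big(\frac N{L^2}+\frac1L\Big)\Big)=\tilde O\big(PN^{3/4}+T^{1/3}P^{2/3}\big).$$

The regret is also always $O(T)$. □

For example, take $N=T$ and $P=T^{1/4}$. The effect can be tracked with regret $\tilde O(T^{11/12})$ under an exogenous walk, while a reactive walk with the same law forces linear regret.

## 7 Conclusion

For linear effects without selection on gains, the tracking modulus determines the minimax regret of every exogenous design up to a factor $O(d\log^3T)$. It accounts for drift, confounding, overlap and population shift in one quantity. PATHOS attains it online, so in fixed dimension, hindsight and knowledge of the drift budget are worth only logarithmic factors. The examples show that an evolving policy can be as informative as randomization, and that feedback from outcomes can destroy this information.

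Three questions remain open. The best dimension factor in Theorem 5 lies between $d^{2/3}$ and $d$, up to logarithms. We do not know whether our factor can be attained in time polynomial in $d$. Finally, Theorem 12 shows that reactive designs need a different modulus, and we have determined their minimax regret only for random-walk policies.

## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems 24*.

Argue, C. J., Gupta, A., Guruganesh, G., & Tang, Z. (2020). Chasing convex bodies with linear competitive ratio. In *ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1905.11877.

Baby, D., & Wang, Y. X. (2019). Online forecasting of total-variation-bounded sequences. In *Advances in Neural Information Processing Systems 32*.

Baby, D., & Wang, Y. X. (2021). Optimal dynamic regret in exp-concave online learning. In *Conference on Learning Theory*.

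Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 48*(4).

Chamberlain, G. (2022). Feedback in panel data models. *Journal of Econometrics, 226*(1).

Davies, P. L., & Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Annals of Statistics, 29*(1).

del Álamo, M., & Munk, A. (2020). Total variation multiscale estimators for linear inverse problems. *Information and Inference, 9*(4).

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics, 22*(1).

Donoho, D. L., Liu, R. C., & MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics, 18*(3).

Friedman, J., & Linial, N. (1993). On convex body chasing. *Discrete & Computational Geometry, 9*(3).

Goldenshluger, A., & Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics, 6*(2).

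Ho, D., Le, H. M., Doyle, J. C., & Yue, Y. (2021). Online robust control of nonlinear systems with large uncertainty. In *International Conference on Artificial Intelligence and Statistics*.

Juditsky, A., & Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics, 46*(4).

Juditsky, A., & Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics, 14*(1).

Li, Y., Wu, W., Zhang, H., Wang, Q., Zhang, C., Zheng, C., Fang, C., Li, H., & Lin, Z. (2026). Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187.

Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statistical Science, 25*(1).

Qin, T., Li, L. F., Wang, T. Z., & Zhou, Z. H. (2024). Tracking treatment effect heterogeneity in evolving environments. *Machine Learning, 113*, 3653–3673.

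Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics: Theory and Methods, 23*(8).

Schur, F., & Peters, J. (2024). DecoR: Deconfounding time series with robust regression. arXiv preprint.

Sellke, M. (2020). Chasing convex bodies optimally. In *ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1905.11968.

Yu, J., Gupta, V., & Wierman, A. (2023). Online adversarial stabilization of unknown linear time-varying systems. arXiv:2304.02878.

Zhang, L., Lu, S., & Zhou, Z. H. (2018). Adaptive online learning in dynamic environments. In *Advances in Neural Information Processing Systems 31*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*.
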